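\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}
\title{\bf Bidirectional proximal causal inference from one cross-section of a stochastic feedback system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal methods for bidirectional causation treat each unit as resting at the solution of two simultaneous equations. In many systems the two variables keep moving under new shocks, and a survey records them only once. We show that two proxies can still identify both causal effects. In our model, two categorical variables form a stationary Markov chain with independent shocks and unknown positive transition probabilities. A permanent unmeasured confounder has $k$ classes, and each of two baseline proxies acts directly on one variable. Among such models with at most $k$ classes, one cross-section determines the long-run effect of a sustained intervention in each direction, overall and within each class. This holds for almost every model with categorical proxies having sufficiently many levels, of order $k^2$. It also holds for continuous proxies, which may be scalar, under an explicit nonalgebraicity condition. No link function, valid instrument or observed transition is needed. We then allow a confounder that changes over time in response to both variables. With one additional concurrent proxy, and under completeness and ergodicity conditions, any solution of two linear moment equations identifies the effect by weighting. For this second result we give conditions for a solution to exist and bound the bias caused by departures from equilibrium or exclusion. For categorical data, both results yield asymptotically normal estimators.
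\end{abstract}

\section{Introduction}
Many conditions in medicine and social science sustain one another. Insomnia and depression are one example, and unemployment and ill health are another. People move in and out of each condition, and each changes the rate at which the other begins and ends. A basic policy question is how common one condition would become if the other were removed for good. The available data often come from a single survey, and the two conditions usually share causes that the survey does not measure.

The proximal framework addresses unmeasured confounding through a negative control exposure and a negative control outcome \citep{kuroki,miao,cui}. Its longitudinal versions allow feedback, but use records of several periods for each unit \citep{ying,bennett}. \citet{min} showed that one record per unit can identify effects in both directions in a linear simultaneous equation model, provided that the regression of each proxy on the other and the covariates is nonlinear. They left nonparametric models and binary outcomes open. \citet{deng} treated binary outcomes by thresholding a linear system, using valid instruments and restrictions on the error law.

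However, both bidirectional analyses describe a deterministic equilibrium, in which the errors are drawn once and the unit then comes to rest. A unit that receives new shocks reaches only a stochastic equilibrium, that is, a stationary distribution \citep{lauritzen}. In a stable linear model the two notions give the same conditional means. For categorical variables they are very different, and simultaneous equations need not even have a unique solution \citep{heckman}. Existing work on causal identification from a stationary distribution with hidden variables mainly concerns linear dynamics \citep{varando,seeventer,vicente}. \citet{pennig} give nonlinear stationary moment conditions, following \citet{hansen}, which require the dynamics of an exogenous instrument to be known. Standard latent class arguments need three conditionally independent measurements \citep{allman}, which a feedback system with two proxies does not supply.

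In this paper, we establish proximal identification at a stochastic equilibrium. Theorem~\ref{thm:main}, the main result, uses the same four observed variables and the same exclusion restrictions as \citet{min}. For categorical primary variables and a confounder with finitely many classes, it identifies both long-run effects without a functional form for the dynamics, under a genericity condition on the proxies. To our knowledge, this is the first such result for one cross-section of a confounded stochastic feedback system. Theorem~\ref{thm:loop} allows the confounder itself to take part in the feedback. It requires an additional complete proxy and the existence of certain weights, and in return gives an explicit formula.

Section~\ref{sec:method} presents the models, the identification results and a sensitivity analysis. Section~\ref{sec:est} gives the estimators, and Section~\ref{sec:conc} discusses limitations. All proofs are in the Supplementary Material, which follows the references.

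\section{Methodology}\label{sec:method}
\subsection{Background and Preliminaries}
We observe $n$ independent units at one time. Each has primary variables $X$ and $Y$, baseline proxies $Z$ and $W$, and a permanent unmeasured confounder $C$. Measured baseline covariates are conditioned on and suppressed. Throughout,
\begin{equation}\label{eq:ci}
Z\indep W\mid C .
\end{equation}
Apart from covariates, the model of \citet{min} is the limit of the iteration
\[
X_{t+1}=\alpha_0+\beta_{y\to x}Y_t+\alpha_zZ+\alpha_uC+\epsilon_x,\qquad
Y_{t+1}=\gamma_0+\beta_{x\to y}X_t+\gamma_wW+\gamma_uC+\epsilon_y,
\]
with errors that stay fixed. We keep its graph, draw new independent errors in every period, and drop linearity.

Let $X_t$ and $Y_t$ take values in finite sets $\mathcal X$ and $\mathcal Y$, each with at least two elements. Let $C$ take the values $1,\dots,k$ with probabilities $\pi_c>0$. Given $(C,Z,W)=(c,z,w)$, the pair $(X_t,Y_t)$ is a Markov chain with
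\begin{equation}\label{eq:model}
\pr\{X_{t+1}=x',Y_{t+1}=y'\mid (X_t,Y_t)=s,\,c,z,w\}=a_{c,z}(x'\mid s)\,b_{c,w}(y'\mid s).
\end{equation}
We call the matrices $a_{c,z}$ and $b_{c,w}$ the \emph{mechanisms}. Their entries are strictly positive and otherwise arbitrary. Thus $Z$ acts directly on $X$ only, $W$ acts directly on $Y$ only, and each variable may depend on its own past. Both proxies are associated with $C$, so neither is a valid instrument. As part of model \eqref{eq:model}, we assume that the observed $(X,Y)$ is drawn from the stationary law of the chain.

If $X_t$ is held at $x$ indefinitely, $Y_t$ has transition probabilities $b_{C,W}(y'\mid x,y)$. It converges in law to their invariant distribution, which we denote by $\nu_x(b_{C,W})$. Let $Y(x)$ have this conditional law, and define $X(y)$ symmetrically. The \emph{long-run effects} are contrasts of the laws of $Y(x)$ and of $X(y)$. For binary $Y$,
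\[
\pr\{Y(x)=1\}=\E\left\{\frac{b_{C,W}(1\mid x,0)}{b_{C,W}(1\mid x,0)+b_{C,W}(0\mid x,1)}\right\}.
\]
These effects correspond to $\beta_{x\to y}$ and $\beta_{y\to x}$ in the linear model.

\subsection{Identification with two proxies}
Write $\Pi(a,b)$ for the stationary law produced by mechanisms $a$ and $b$. Summing the stationarity equation over $x'$ shows that $\mu=\Pi(a,b)$ satisfies the \emph{balance equation}
\begin{equation}\label{eq:bal}
\sum_s\mu(s)\,b(y'\mid s)=\sum_{x}\mu(x,y')\qquad(y'\in\mathcal Y).
\end{equation}
This equation is linear in $\mu$ and does not involve $a$. Its only probability solution concentrated on $X=x$ is $\delta_x\otimes\nu_x(b)$. Without confounding, one could therefore learn the solutions of \eqref{eq:bal} by varying $Z$, and then read off $\nu_x(b)$.

Under confounding, we see only the mixture
\begin{equation}\label{eq:mix}
p(z,w,\cdot)=\sum_{c=1}^k\alpha_c(z)\,\beta_c(w)\,\Pi(a_{c,z},b_{c,w}),
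\end{equation}
where $\alpha_c$ is the density of $(Z,C=c)$ and $\beta_c$ is the density of $W$ given $C=c$. Its components obey different balance equations. Moreover, $\Pi(a,b)$ does not factor into a function of $a$ and a function of $b$, so conditioning on $(X,Y,C)$ does not make the proxies independent.

For continuous proxies, we use the following condition. Suppose that $\pr(C=1\mid Z)>0$ almost surely. Let $\xi(Z)$ collect the odds $\pr(C=c\mid Z)/\pr(C=1\mid Z)$ for $c\ge2$ and the free entries of $a_{1,Z},\dots,a_{k,Z}$. We call $Z$ \emph{nonalgebraic} if $f\{\xi(Z)\}\ne0$ almost surely for every nonzero real polynomial $f$. The definition for $W$ uses the $b_{c,W}$. For categorical proxies, put
\[
r=1+|\mathcal X||\mathcal Y|\{\max(|\mathcal X|,|\mathcal Y|)-1\},\qquad J=4kr+1,\qquad I=krJ+1 .
\]

\begin{theorem}\label{thm:main}
Given models \eqref{eq:ci} and \eqref{eq:model} with $k$ classes, suppose that either
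\begin{enumerate}
\item[(i)] $Z$ and $W$ are categorical, each with more than $I$ levels, and the parameters lie outside a set of Lebesgue measure zero; or
\item[(ii)] $Z$ and $W$ are both nonalgebraic.
\end{enumerate}
Consider any other model satisfying \eqref{eq:ci} and \eqref{eq:model} that has at most $k$ classes and gives the same law of $(X,Y,Z,W)$. Then it has exactly $k$ classes. After relabelling the classes, it gives the same laws of $\{C,W,Y(x)\}$ and $\{C,Z,X(y)\}$ for all $x$ and $y$. In particular, the long-run effects in both directions are identifiable, overall and within each class.
\end{theorem}

The competing model need not satisfy (i) or (ii). Among models that do satisfy (ii), $k$ need not be known, since the theorem can be applied to whichever of two models has more classes.

Condition (ii) plays the role of the nonlinearity condition of \citet{min}: it excludes polynomial relations where they exclude linear ones. Scalar proxies can satisfy it. For example, let $X$ be binary, with
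\[
\operatorname{logit}a_{c,z}(1\mid s)=\eta_{cs}+\lambda_{cs}z,\qquad Z\mid C=c\ \sim\ N(\delta_c,1).
\]
Suppose that the numbers $\lambda_{cs}$ and $\delta_c-\delta_1$ $(c\ge2)$ are linearly independent over the rationals, as they are for almost all coefficients. After clearing denominators, a nonzero polynomial in $\xi(z)$ becomes a nontrivial sum of exponentials with distinct exponents. Such a sum has finitely many real zeros, so $Z$ is nonalgebraic. The analyst does not need to know that the model is logistic.

The proof uses the same feature that defeats the usual arguments. Each class contributes to \eqref{eq:mix} a rational function of $b$ whose denominator is irreducible and changes with $a$. Terms of this kind cannot be traded between classes. Once the classes are separated, \eqref{eq:bal} gives the effects.

\subsection{Identification with a confounder inside the feedback loop}
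Unmeasured causes such as stress or financial hardship may change over time and respond to $X$ and $Y$. To allow this, consider
\begin{equation}\label{eq:loop}
\begin{gathered}
X_{t+1}=f_X(X_t,Y_t,U_t,C,Z,\epsilon_{t+1}),\qquad
Y_{t+1}=f_Y(X_t,Y_t,U_t,C,W,\epsilon_{t+1}),\\
U_{t+1}=f_U(X_t,Y_t,U_t,C,\epsilon_{t+1}).
\end{gathered}
\end{equation}
The shocks are identically distributed, and each is independent of the past and of $(C,Z,W)$. The same shock enters all three equations. The unmeasured $C$ and $U_t$ take values in arbitrary standard Borel spaces, $X_t$ is categorical and $Y_t$ is bounded. We again assume stationarity given $(C,Z,W)$. In addition to $(X,Y,Z,W)$, the survey records a concurrent proxy $R$. Write $S=(C,W,U,Y)$.

\begin{assumption}\label{as:loop}
(a) $R\indep Z\mid(X,S)$, and every integrable $f(X,S)$ with $\E(f\mid X,Y,W,R)=0$ vanishes almost surely.
(b) Every integrable $f(C)$ with $\E(f\mid W)=0$ vanishes almost surely. The law of $(C,W)$ is absolutely continuous with respect to the product of its marginals.
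(c) When $X_t$ is held at $x$, the time average of the expected outcome converges, from every starting value of $(U,Y)$, to a limit $\vartheta_x(C,W)$ that does not depend on that value.
\end{assumption}

Parts (a) and (b) are completeness conditions of the kind used by \citet{miao}. The target is $\theta(x)=\E\{\vartheta_x(C,W)\}$, which includes the effect transmitted through $U_t$. We seek a weight $q(z,w)$, with $q(Z,W)$ and each $q(Z,w)$ integrable, such that
\begin{equation}\label{eq:q}
\E\{q(Z,w)\mid W\}=1\ \text{ for every }w,\qquad
\E\{q(Z,W)\mid X,Y,W,R\}=0\ \text{ on }\{X\ne x\}.
\end{equation}
Both equations are linear and involve only observed variables.

\begin{theorem}\label{thm:loop}
Given models \eqref{eq:ci} and \eqref{eq:loop} and Assumption~\ref{as:loop}, every solution of \eqref{eq:q} satisfies
\[
\theta(x)=\E\{q(Z,W)\,Y\}.
\]
\end{theorem}

The reverse effect follows by exchanging $(X,Z)$ and $(Y,W)$ in the conditions and the conclusion. The weights take both signs. They produce a pseudo-population that is stationary and has $X=x$ throughout, and so reproduces the sustained intervention.

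The linearity of stationarity constraints is familiar from Markov decision processes \citep{manne}, and \citet{banijamali} combine the occupancy measures of known policies in a known, fully observed process. Here the state is hidden, the dynamics are unknown, and $Z$ is confounded. The next result shows that \eqref{eq:q} is solvable with few levels of $Z$.

\begin{proposition}\label{prop:exist}
Given models \eqref{eq:ci} and \eqref{eq:loop}, suppose that all variables are categorical, with $k$ values for $C$ and $\ell$ for $U_t$, and that $R\indep Z\mid(X,S)$. Suppose that the three updates are conditionally independent and have positive transition probabilities. If $Z$ has at least $k\{(|\mathcal X|-1)|\mathcal Y|\ell+1\}$ levels, then \eqref{eq:q} has a solution for almost every choice of $\pr(Z\mid C)$ and of the transition probabilities of $X$.
\end{proposition}

For binary $X$ and $Y$ with only a permanent confounder, $3k$ levels suffice.

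\subsection{Sensitivity analysis for model \eqref{eq:loop}}
The system may not have reached equilibrium, and $Z$ may act directly on $Y$ or $U$. Let $P_x$ be the transition kernel of $S_t$ under \eqref{eq:loop} when $X_t=x$, and continue to define $\theta(x)$ through $P_x$. We measure the two violations in total variation distance. Let $\Delta$ bound the distance between the laws of $S_t$ and $S_{t+1}$ given $(C,Z,W)$ at the survey time. Let $\rho$ bound the distance between the actual law of $S_{t+1}$ given $(Z,X_t,S_t)$ and $P_{X_t}(S_t,\cdot)$.

\begin{proposition}\label{prop:sens}
Suppose that \eqref{eq:ci} and Assumption~\ref{as:loop}(a,b) hold and that $0\le Y\le1$. Suppose that $P_x(s,\cdot)$ and $P_x(s',\cdot)$ are within distance $\delta<1$ whenever $s$ and $s'$ share the same $(c,w)$. Then every solution of \eqref{eq:q} satisfies
\[
\big|\E\{q(Z,W)Y\}-\theta(x)\big|\le\frac{\Delta+\rho}{1-\delta}\,\E|q(Z,W)| .
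\]
If the survey time is drawn independently and uniformly from $\tau$ consecutive periods, one may take $\Delta=1/\tau$.
\end{proposition}

The last statement does not require the feedback loop to be stable. Only the system with $X$ held fixed has to mix.

\section{Estimation}\label{sec:est}
We now take all observed variables to be categorical. Algorithm~\ref{alg:mle} implements Theorem~\ref{thm:main}, and Algorithm~\ref{alg:iv} implements Theorem~\ref{thm:loop}. The reverse direction is symmetric.

\begin{algorithm}[ht]
\caption{Likelihood estimation with two proxies.}\label{alg:mle}
\begin{algorithmic}[1]
\State Maximize the multinomial likelihood defined by \eqref{eq:mix} over models with $k$ classes;
\State Estimate $\theta=\pr\{Y(x)=y\}$ by $\hat\theta=\sum_{c,w}\hat\pi_c\,\hat\beta_c(w)\,\nu_x(\hat b_{c,w})(y)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:mle}
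In case (i) of Theorem~\ref{thm:main}, there are polynomials $f$ and $g$ in the observed cell probabilities $p$ such that $g(p)\theta=f(p)$ in every model with at most $k$ classes, and $g(p)\ne0$ for almost every parameter. For almost every parameter, a maximizer in Algorithm~\ref{alg:mle} exists with probability tending to one, and $n^{1/2}(\hat\theta-\theta)$ converges to a centred normal law.
\end{proposition}

Hence $\theta$ is a rational function of the observed law, and it is identified on an open set of full measure.

For the second algorithm, let $e(Z)$ be the vector of indicators of the levels of $Z$. For each $w$, let $H_w$ stack the indicators of all levels of $W$, followed by the indicators of the events $\{W=w,X=x',Y=y,R=r'\}$ with $x'\ne x$. Let $H_0$ be the same vector with its second block set to zero. Put
\[
M_w=\E\{e(Z)H_w^\T\},\qquad m_w=\E\{e(Z)1(W=w)Y\},\qquad h=\E(H_0).
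\]
Then \eqref{eq:q} reads $M_w^\T q(\cdot,w)=h$ for every $w$. A superscript $+$ denotes the Moore--Penrose inverse.

\begin{algorithm}[ht]
\caption{Instrumental regression with a concurrent proxy.}\label{alg:iv}
\begin{algorithmic}[1]
\State Compute the sample means $\hat M_w$, $\hat m_w$ and $\hat h$, and obtain $\tilde M_w$ from $\hat M_w$ by setting singular values below $n^{-1/4}$ to zero;
\State Regress $1(W=w)Y$ on $H_w$ with instruments $e(Z)$, taking $\hat\gamma_w=\tilde M_w^+\hat m_w$;
\State Report $\hat\theta(x)=\sum_w\hat h^\T\hat\gamma_w$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:iv}
Under the conditions of Theorem~\ref{thm:loop}, suppose that all observed and unobserved variables are categorical and that \eqref{eq:q} has a solution. Let $\gamma_w=M_w^+m_w$ and $q_w=(M_w^+)^\T h$. Then $n^{1/2}\{\hat\theta(x)-\theta(x)\}$ converges to a centred normal law whose variance is that of
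\[
\sum_w\Big[H_0^\T\gamma_w+q_w^\T e(Z)\{1(W=w)Y-H_w^\T\gamma_w\}\Big].
\]
\end{proposition}

\section{Conclusion}\label{sec:conc}
This paper shows that bidirectional proximal identification does not depend on linearity or on units being at rest. For categorical variables with generic Markov dynamics and a latent class confounder, two sufficiently rich proxies recover both long-run effects from one cross-section. Under further conditions, a concurrent proxy extends this to a confounder that takes part in the feedback.

Several limitations remain. Theorem~\ref{thm:main} assumes finitely many classes, independent shocks and exact equilibrium. Its conditions are sufficient, and we do not claim that they are necessary. The bound $I$ is large, and condition (ii) excludes a logistic model with one common slope for $Z$. We have not determined whether two baseline proxies alone suffice when the confounder varies over time. Nor have we studied estimation with continuous proxies or performance in finite samples.

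\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Algebraic preliminaries}
We allow mechanisms to be complex matrices with row sums one, and use their free entries as coordinates. All proper subfields of $\C$ considered below are countable. A tuple is \emph{generic} over a subfield $\F$ if its coordinates are algebraically independent over $\F$. A rational function over $\F$ that vanishes at such a tuple is identically zero.

We use two standard facts. An isomorphism between countable subfields of $\C$ extends to an automorphism of $\C$. A number fixed by every automorphism of $\C$ that fixes $\F$ belongs to $\F$.

The first lemma is a dimension count in the spirit of \citet{sontag}.

\begin{lemma}\label{lem:count}
Let $G_1,\dots,G_m$ be jointly generic over $\F$, and let $\F'$ be generated over $\F$ by fewer than $m$ numbers. Then some $G_i$ is generic over $\F'$.
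\end{lemma}
\begin{proof}
Let $G_i$ have $d_i$ coordinates. If the claim fails, the transcendence degree of $\F'(G_1,\dots,G_m)$ over $\F$ is at most $m-1+\sum_i(d_i-1)$. This is less than $\sum_id_i$, a contradiction.
\end{proof}

Let $T(a,b)$ be the transition matrix in \eqref{eq:model}. Its row $s$ is $a_s\otimes b_s$, where $a_s=a(\cdot\mid s)$ and $b_s=b(\cdot\mid s)$. Let $u$ be the uniform probability row vector and $\mathbf 1$ the column of ones. Define
\[
G=\mathrm{Id}-T+\mathbf 1u,\qquad D=\det G,\qquad N=u\operatorname{adj}G,\qquad \Pi=N/D .
\]
Since $G\mathbf 1=\mathbf 1$, when $D\ne0$ the vector $\Pi=uG^{-1}$ is the unique solution of $\mu T=\mu$ and $\mu\mathbf 1=1$. In particular, it satisfies \eqref{eq:bal}. The polynomials $D$ and $N$ have rational coefficients and degree at most one in each row $b_s$.

If $T$ is stochastic with a single recurrent class, then $D\ne0$. Indeed, $\mu G=0$ implies $\mu\mathbf 1=0$ and $\mu T=\mu$, and hence $\mu=0$.

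Let $a^x$ be the mechanism whose rows all equal $\delta_x$. Then $D(a^x,b)\ne0$ for positive $b$, and hence also for $b$ generic over $\Q$. Whenever $D(a^x,b)\ne0$, write $\Pi(a^x,b)=\delta_x\otimes\nu_x(b)$. This is the only solution of \eqref{eq:bal} that has mass one and is concentrated on $X=x$, because every such solution is invariant under $T(a^x,b)$.

\begin{lemma}\label{lem:den}
Let $a$ be generic over $\Q$.
\begin{enumerate}
\item[(i)] $D(a,\cdot)$ is irreducible over $\C$ and has degree exactly one in every row of $b$.
\item[(ii)] Let $F(b)$ be a polynomial vector that satisfies \eqref{eq:bal} for every $b$. If $D(a,\cdot)F$ has degree at most one in every row, then $F=0$. In particular, $D(a,\cdot)$ does not divide $N(a,\cdot)$.
\item[(iii)] There is a nonconstant rational function $\lambda$ over $\Q$, not depending on the choice of $a$, such that $\lambda(a)$ is determined by $D(a,\cdot)$ up to a constant factor.
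\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take distinct states $s=(x_s,y_s)$ and $t=(x_t,y_t)$, with unit column vectors $e_s$ and $e_t$. Take rational row vectors $\zeta$ and $\zeta'$ on $\mathcal Y$, each with sum zero and no zero entry. Let $\partial$ differentiate $b_s$ in direction $\zeta$, and let $\partial'$ differentiate $b_t$ in direction $\zeta'$. Jacobi's formula gives
\[
\partial\log D=-(a_s\otimes\zeta)G^{-1}e_s,\qquad
\partial\partial'\log D=-\{(a_s\otimes\zeta)G^{-1}e_t\}\{(a_t\otimes\zeta')G^{-1}e_s\}.
\]
When both mechanisms have uniform rows, $G=\mathrm{Id}$, and the second expression equals $-\zeta(y_t)\zeta'(y_s)/|\mathcal X|^2\ne0$. So for generic $a$ it is a nonzero function of $b$. It follows that $D(a,\cdot)$ involves every row.

Suppose that $D(a,\cdot)$ were a product of two nonconstant polynomials. Each row would occur in only one of them. Choosing $s$ in one factor and $t$ in the other would give $\partial\partial'\log D=0$, a contradiction.

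(ii) By (i), $F$ has degree zero in every row, so it is constant. Varying $b_s$ in \eqref{eq:bal} then shows that its entry $s$ is zero, for each $s$. If $D(a,\cdot)$ divided $N(a,\cdot)$, this would apply to $\Pi(a,\cdot)$, which has mass one.

(iii) Fix $s$ and $\zeta$, let $b^\circ$ have uniform rows, and put $\lambda(a)=\partial\log D(a,b^\circ)$. If all rows of $a$ equal a vector $v$, then $G^{-1}=\mathrm{Id}-\mathbf 1(u-v\otimes b^\circ_s)$. Since $(v\otimes\zeta)\mathbf 1=0$, we obtain $\lambda(a)=-v(x_s)\zeta(y_s)$. Hence $\lambda$ is nonconstant.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
A \emph{row parameter} is a tuple $A=(A_c)_{c\le k}$ with $A_c=(\alpha_c,a_c)$. A \emph{column parameter} is a tuple $B=(\beta_c,b_c)_{c\le k}$. Each has at most $kr$ coordinates. Put $\Phi(A,B)=\sum_c\alpha_c\beta_c\Pi(a_c,b_c)$. Tildes refer to the competing model.

\begin{lemma}\label{lem:table}
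Let $A^1,\dots,A^I,B^1,\dots,B^J$ be jointly generic over $\Q$. Suppose that $\Phi(A^i,B^j)=\Phi(\tilde A^i,\tilde B^j)$ for all $i$ and $j$, where all $D(\tilde a^i_c,\tilde b^j_c)$ and $D(a^x,\tilde b^j_c)$ are nonzero. Then there are a permutation $\sigma$ and nonzero constants $\kappa_c$ such that, for all $j$, $c$ and $x$,
\[
\tilde\beta^j_{\sigma(c)}=\kappa_c\beta^j_c,\qquad \nu_x(\tilde b^j_{\sigma(c)})=\nu_x(b^j_c).
\]
\end{lemma}
\begin{proof}
Let $\F$ be the field generated by all the $B^j$ and $\tilde B^j$. Define rational maps over $\F$ by
\[
\psi_c(\alpha,a)=\big(\alpha\beta^j_c\,\Pi(a,b^j_c)\big)_{j\le J},\qquad \Psi(A)=\sum_c\psi_c(A_c).
\]
Let $\mathcal K_c$ and $\mathcal V$ be the Zariski closures of their images. These are irreducible cones defined over $\F$. Define $\tilde\psi_c$, $\tilde\Psi$, $\tilde{\mathcal K}_c$ and $\tilde{\mathcal V}$ in the same way from the $\tilde B^j$. We call the component indexed by $j$ a \emph{block}, and the sum of its entries its \emph{mass}.

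\medskip\noindent\emph{Step 1: $\mathcal V=\tilde{\mathcal V}$.}
The field $\F$ is generated over $\Q(B^1,\dots,B^J)$ by at most $krJ<I$ numbers. By Lemma~\ref{lem:count}, some $A^i$ is generic over $\F$. A polynomial over $\F$ that vanishes on $\tilde{\mathcal V}$ vanishes at $\tilde\Psi(\tilde A^i)=\Psi(A^i)$, and hence on $\mathcal V$. So $\mathcal V\subseteq\tilde{\mathcal V}$.

Each minor of the Jacobian of $A\mapsto(\Phi(A,B^j))_j$ is a rational function over $\Q$ of $A$ and the column parameters. If it is nonzero for some $A$ at $(\tilde B^j)_j$, it is nonzero at the generic point $(A^i,(B^j)_j)$. Thus $\dim\tilde{\mathcal V}\le\dim\mathcal V$, and irreducibility gives $\mathcal V=\tilde{\mathcal V}$.

We record two consequences. First, the vectors of block masses of points of $\mathcal V$ span a space of dimension $k$, because the $\beta_c^j$ are generic and $J\ge k$. Therefore the $k$ vectors $(\tilde\beta^j_c)_j$ are linearly independent, and no $\tilde\psi_c$ is constant.

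Second, let $E$ be any row parameter that is generic over $\F$. Then $\tilde\Psi(E)$ and $\Psi(A^i)$ satisfy the same polynomial equations over $\F$. Some automorphism of $\C$ fixing $\F$ therefore sends $\Psi(A^i)$ to $\tilde\Psi(E)$. Applying it to $A^i$, we obtain
\begin{equation}\label{eq:lift}
\tilde\Psi(E)=\Psi(A)\quad\text{for some $A$ that is generic over $\F$.}
\end{equation}

\medskip\noindent\emph{Step 2: additive relations hold class by class.}
Write $F_c(A)$ for the rational function $b\mapsto\alpha_c\Pi(a_c,b)$. Let $A^{(1)},\dots,A^{(4)}$ each be generic over $\F$, not necessarily jointly, and suppose that
\[
\Psi(A^{(1)})+\Psi(A^{(2)})=\Psi(A^{(3)})+\Psi(A^{(4)}).
\]
Together they have at most $4kr<J$ coordinates. By Lemma~\ref{lem:count}, some $B^j$ is generic over the field that they generate over $\Q$. Block $j$ of the relation is then an identity in $B^j$. Comparing the coefficients of $\beta_c^j$ gives
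\begin{equation}\label{eq:four}
F_c(A^{(1)})+F_c(A^{(2)})=F_c(A^{(3)})+F_c(A^{(4)})\qquad(c\le k).
\end{equation}
In particular, taking $A^{(2)}=A^{(4)}$ shows that $\Psi(A)$ determines $F_c(A)$.

For $E$ and $A$ as in \eqref{eq:lift}, we may therefore define
\[
F_c[E]=F_c(A),\qquad \psi_c[E]=\psi_c(A_c),\qquad \lambda_c[E]=\lambda(a_c).
\]
The last two are determined by $F_c[E]$; for $\lambda_c[E]$ this follows from Lemma~\ref{lem:den}. So none of the three depends on the choice of $A$.

An automorphism fixing $\F(E)$ sends one valid choice of $A$ to another, so it fixes $\psi_c[E]$ and $\lambda_c[E]$. Hence their entries lie in $\F(E)$. Moreover, $\lambda_c[E]\notin\F$, since $\lambda$ is nonconstant and $a_c$ is generic over $\F$.

\medskip\noindent\emph{Step 3: each class depends on a single competing class.}
Fix classes $c$ and $c'$. Take $E^1$ and $E^2$ jointly generic over $\F$. Let $E^3$ consist of component $c'$ of $E^1$ and the other components of $E^2$. Let $E^4$ consist of the remaining components. Each $E^l$ is generic over $\F$, and
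\[
\tilde\Psi(E^1)+\tilde\Psi(E^2)=\tilde\Psi(E^3)+\tilde\Psi(E^4).
\]
Put $F^l=F_c[E^l]$. By \eqref{eq:lift} and \eqref{eq:four}, $F^1+F^2=F^3+F^4$. By Lemma~\ref{lem:den}, each $F^l$ has an irreducible reduced denominator $D^l$.

The polynomials $D^1$ and $D^2$ are not proportional. Otherwise $\lambda_c[E^1]=\lambda_c[E^2]$ would lie in $\F(E^1)\cap\F(E^2)=\F$. So $F^1+F^2$ has poles along both $D^1$ and $D^2$. Consequently $D^1\propto D^l$ and $D^2\propto D^{l'}$, where $\{l,l'\}=\{3,4\}$.

In the identity $F^1-F^l=F^{l'}-F^2$, the left side can have poles only along $D^1$, and the right side only along $D^2$. Both sides are therefore polynomial. The left side satisfies \eqref{eq:bal}, and its product with $D^1$ has degree at most one in each row. Lemma~\ref{lem:den}(ii) gives $F^1=F^l$.

Write $E=E^1$. We have shown that $\psi_c[E]$ and $\lambda_c[E]$ have entries in $\F(E)\cap\F(E^l)$. This field is $\F(E_{c'})$ if $l=3$. If $l=4$, it is generated over $\F$ by the components of $E$ other than $E_{c'}$. The second case cannot occur for every $c'$, since then $\lambda_c[E]$ would lie in $\F$. Hence there are an index $\sigma(c)$ and a rational map $g_c$ over $\F$ such that $\psi_c[E]=g_c(E_{\sigma(c)})$.

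\medskip\noindent\emph{Step 4: conclusion.}
Equation \eqref{eq:lift} now gives the identity of rational functions
\[
\sum_{c'}\tilde\psi_{c'}(E_{c'})=\sum_cg_c(E_{\sigma(c)}).
\]
No $\tilde\psi_{c'}$ is constant, so $\sigma$ is onto and hence a permutation. Separating variables gives $\tilde\psi_{\sigma(c)}(E_{\sigma(c)})=\psi_c(A_c)+v_c$ for a constant vector $v_c$ over $\F$. Both arguments are generic over $\F$, so $\tilde{\mathcal K}_{\sigma(c)}=\mathcal K_c+v_c$. Both varieties are cones, so multiplying by two gives $\mathcal K_c+v_c=\mathcal K_c+2v_c$. Therefore
\[
\tilde{\mathcal K}_{\sigma(c)}=\mathcal K_c .
\]
The block masses on these two cones are the multiples of $(\tilde\beta^j_{\sigma(c)})_j$ and of $(\beta^j_c)_j$, respectively. This proves the first claim.

Finally, $\mathcal K_c$ contains $\psi_c(1,a^x)$, whose block $j$ is $\beta^j_c\,\delta_x\otimes\nu_x(b^j_c)$. Block $j$ of every point of $\tilde{\mathcal K}_{\sigma(c)}$ satisfies \eqref{eq:bal} with $b=\tilde b^j_{\sigma(c)}$, since this is a closed condition. Uniqueness of the solution with mass one concentrated on $X=x$ proves the second claim.
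\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the competing model has fewer than $k$ classes, split one class into identical copies. Its mechanisms are positive, so the determinant conditions of Lemma~\ref{lem:table} hold.

In case (i), use counting measure in \eqref{eq:mix}. Exclude the null set on which the free parameters satisfy a nonzero polynomial equation over $\Q$. The parameters attached to any $I$ levels of $Z$ and any $J$ levels of $W$ are then jointly generic, because at least one level of each proxy is left out. Fix $I$ levels of $Z$ and $J-1$ levels of $W$, and let the last level $w$ range over the others.

In case (ii), take densities relative to the observed marginal laws of $Z$ and $W$. Then $\alpha_c(z)=\pr(C=c\mid z)$ and $\beta_c(w)=\pr(C=c\mid w)/\pi_c$. Draw $z_1,\dots,z_I,w_1,\dots,w_J$ independently from these marginals. Almost surely, the two versions of \eqref{eq:mix} agree at every pair $(z_i,w_j)$. By nonalgebraicity and Fubini's theorem, the mechanisms and the ratios $\alpha_c/\alpha_1$ and $\beta_c/\beta_1$ at these points are almost surely jointly generic over $\Q$.

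At each point, multiply the weights of both models by a common positive factor. Choosing these factors generically makes all the true parameters jointly generic, and does not affect the conclusion of Lemma~\ref{lem:table}. By Fubini's theorem, we may fix all points but $w_J$ so that the lemma applies for almost every value $w$ of $w_J$.

In both cases, the ratios $\beta_c(w_1)/\beta_c(w_2)$ are distinct across classes. So $\sigma$ and the $\kappa_c$ are determined by $w_1$ and $w_2$, and do not depend on $w$. For almost every $w$, we obtain
\[
\tilde\beta_{\sigma(c)}(w)=\kappa_c\beta_c(w),\qquad \nu_x(\tilde b_{\sigma(c),w})=\nu_x(b_{c,w}).
\]
Both $\beta_c$ and $\tilde\beta_{\sigma(c)}$ are probability densities, so $\kappa_c=1$. The $\beta_c$ are linearly independent, so no class was split. For the same reason, the joint density $\sum_c\alpha_c(z)\beta_c(w)$ of the proxies gives $\tilde\alpha_{\sigma(c)}=\alpha_c$. The laws of $(C,Z)$ and of $\{C,W,Y(x)\}$ therefore agree after relabelling.

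Exchanging $(X,Z)$ and $(Y,W)$ gives the result for $\{C,Z,X(y)\}$. The permutation is the same, because the laws of $Z$ given $C=c$ are distinct and have already been matched.
\end{proof}

\section{Proofs of Theorem~\ref{thm:loop} and Proposition~\ref{prop:exist}}
\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Write $q=q(Z,W)$. By \eqref{eq:ci}, $\E\{q(Z,w)\mid W\}=\E[\E\{q(Z,w)\mid C\}\mid W]$. The first equation in \eqref{eq:q} and Assumption~\ref{as:loop}(b) thus give $\E\{q(Z,w)\mid C\}=1$ almost surely for each $w$. By Fubini's theorem, absolute continuity and \eqref{eq:ci},
\begin{equation}\label{eq:one}
\E(q\mid C,W)=1 .
\end{equation}
Since $R\indep Z\mid(X,S)$, we have $\E(q\mid X,S,R)=\E(q\mid X,S)$. Apply Assumption~\ref{as:loop}(a) to $1(X\ne x)\E(q\mid X,S)$. The second equation in \eqref{eq:q} gives
\begin{equation}\label{eq:zero}
\E(q\mid X,S)=0\quad\text{on }\{X\ne x\}.
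\end{equation}
For every bounded measurable $\phi$, it follows that
\[
\E\{q\,\phi(S_t)\}=\E\{q\,\phi(S_{t+1})\}=\E\{q\,(P_{X_t}\phi)(S_t)\}=\E\{q\,(P_x\phi)(S_t)\}.
\]
The three equalities use stationarity, the absence of $Z$ from $f_Y$ and $f_U$, and \eqref{eq:zero}, respectively.

Let $\phi_Y$ be the coordinate function with $\phi_Y(S)=Y$. Iterating the last display and averaging gives
\[
\E(qY)=\E\Big\{q\,\tau^{-1}\sum_{t<\tau}(P_x^t\phi_Y)(S)\Big\}\qquad(\tau\ge1).
\]
By Assumption~\ref{as:loop}(c) and dominated convergence, the right side tends to $\E\{q\,\vartheta_x(C,W)\}$. This equals $\theta(x)$ by \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Fix $w$, and put $L=k\{(|\mathcal X|-1)|\mathcal Y|\ell+1\}$. Take positive numbers $\omega_c$ and positive transition probabilities $a_c$ for $X$. Let $\mu_c$ be the restriction to $\{X\ne x\}$ of the resulting stationary law of $(X,Y,U)$ in stratum $(c,w)$. Let $\mathcal L\subseteq\mathbb R^L$ be the span of all the vectors $(\omega_c(1,\mu_c))_{c\le k}$.

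As $a_c$ tends to the mechanism that always selects $x$, $\mu_c$ tends to zero. Since $\mathcal L$ is closed, it contains $((1,0))_{c\le k}$.

The vectors are rational functions of the parameters, and some $L$ of them span $\mathcal L$. Hence, with at least $L$ levels of $Z$, the vectors attached to the levels span $\mathcal L$ outside the zero set of a nonzero minor. Rescaling the block of any one class maps $\mathcal L$ onto itself. The statement therefore remains true almost everywhere under the normalization $\omega_c=\pr(Z=z\mid C=c)$.

Let $q(\cdot,w)$ be the coefficients that represent $((1,0))_{c\le k}$ in terms of these vectors, and do this for every $w$. Then $\E\{q(Z,w)\mid C\}=1$ and \eqref{eq:zero} hold. By \eqref{eq:ci} and $R\indep Z\mid(X,S)$, they imply \eqref{eq:q}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sens}}
Equations \eqref{eq:one} and \eqref{eq:zero} used neither stationarity nor the exclusion of $Z$, so they still hold. Within each stratum $(c,w)$, the oscillation of $P_x^t\phi_Y$ is at most $\delta^t$. Thus $P_x^t\phi_Y$ converges geometrically to $\vartheta_x$. The function $v=\sum_{t\ge0}(P_x^t\phi_Y-\vartheta_x)$ is bounded, has oscillation at most $1/(1-\delta)$ within each stratum, and satisfies $\phi_Y-\vartheta_x=v-P_xv$.

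Using \eqref{eq:one} and then \eqref{eq:zero},
\begin{align*}
\E(qY)-\theta(x)&=\E[q\{v(S_t)-P_{X_t}v(S_t)\}]\\
&=\E[q\{v(S_t)-v(S_{t+1})\}]+\E[q\{v(S_{t+1})-P_{X_t}v(S_t)\}].
\end{align*}
Condition the first term on $(C,Z,W)$ and the second on $(Z,X_t,S_t)$. Their absolute values are at most $\E|q|\,\Delta/(1-\delta)$ and $\E|q|\,\rho/(1-\delta)$, respectively.

If $t$ is uniform on $\tau$ consecutive periods, the laws of $S_t$ and $S_{t+1}$ are equally weighted mixtures that share $\tau-1$ of their $\tau$ components. Their distance is therefore at most $1/\tau$. \qed

\section{Proofs of Propositions~\ref{prop:mle} and \ref{prop:iv}}
\begin{proof}[Proof of Proposition~\ref{prop:mle}]
Both $p$ and $\theta$ are rational functions over $\Q$ of the free parameter $\omega$. Let $\omega$ be generic over $\Q$, and let $\varphi$ be an automorphism of $\C$ that fixes $p(\omega)$. Then $\varphi(\omega)$ is a generic complex parameter with the same cell probabilities. It satisfies the determinant conditions of Lemma~\ref{lem:table}, and the proof of case (i) used positivity of the competing model only for these conditions. Hence $\varphi\{\theta(\omega)\}=\theta\{\varphi(\omega)\}=\theta(\omega)$.

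It follows that $\theta(\omega)\in\Q(p(\omega))$, so $g(p)\theta=f(p)$ at $\omega$ for some polynomials over $\Q$ with $g\{p(\omega)\}\ne0$. By genericity this relation is an identity in the parameter, and $g(p)$ is nonzero at every generic parameter.

Now let the true parameter be generic. Then $p$ is a nonsingular point of the Zariski closure of the model, and the parametrization has rank equal to the dimension of that variety. Near $p$, the model therefore coincides with a smooth real manifold. For a multinomial model with positive true cell probabilities that is locally a smooth manifold, the maximum likelihood estimator $\hat p$ exists with probability tending to one, and $n^{1/2}(\hat p-p)$ is asymptotically centred normal \citep{birch}. With probability tending to one, $\hat\theta=f(\hat p)/g(\hat p)$. The delta method completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iv}]
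We first show that $m_w$ lies in the column space of $M_w$. The time averages of $\phi_Y-\vartheta_x$ under $P_x$ tend to zero. On a finite state space, this implies that $\phi_Y-\vartheta_x=v-P_xv$ for some function $v$.

In finite dimensions, Assumption~\ref{as:loop}(a) makes the map $\Gamma\mapsto\E(\Gamma\mid X,S)$ from functions of $(X,Y,W,R)$ surjective. So there is a function $\Gamma(X,Y,W,R)$, zero on $\{X=x\}$, with $\E(\Gamma\mid X,S)=P_Xv-P_xv$. Likewise, Assumption~\ref{as:loop}(b) gives a function $\chi_w$ with $\E\{\chi_w(W)\mid C\}=\pr(W=w\mid C)\vartheta_x(C,w)$.

Stationarity gives $\E(v-P_Xv\mid Z,W)=0$. Together with $R\indep Z\mid(X,S)$ and \eqref{eq:ci}, this yields
\[
\E\{1(W=w)(Y-\Gamma)\mid Z\}=\E\{1(W=w)\vartheta_x(C,w)\mid Z\}=\E\{\chi_w(W)\mid Z\}.
\]
Since $\chi_w(W)+1(W=w)\Gamma$ is linear in $H_w$, the claim follows. Thus $M_w\gamma_w=m_w$. Solvability of \eqref{eq:q} gives $M_w^\T q_w=h$, and Theorem~\ref{thm:loop} gives $\theta(x)=\sum_wq_w^\T m_w=\sum_wh^\T\gamma_w$.

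Fix $w$ and drop it from the notation. With probability tending to one, $\tilde M$ has the rank of $M$, and $\tilde M-M=O_p(n^{-1/2})$. The pseudoinverse is smooth on matrices of fixed rank. Hence $\hat\gamma$ and $\hat q=(\tilde M^+)^\T\hat h$ are within $O_p(n^{-1/2})$ of $\gamma$ and $q$.

Put $\Lambda(\gamma,q)=\hat h^\T\gamma+q^\T(\hat m-\hat M\gamma)$. Because $\tilde M^+\hat M\tilde M^+=\tilde M^+$, we have $\Lambda(\hat\gamma,\hat q)=\hat h^\T\hat\gamma$. Moreover,
\[
\Lambda(\hat\gamma,\hat q)-\Lambda(\gamma,q)=(\hat h-\hat M^\T q)^\T(\hat\gamma-\gamma)+(\hat q-q)^\T(\hat m-\hat M\gamma)-(\hat q-q)^\T\hat M(\hat\gamma-\gamma)=O_p(n^{-1}).
\]
Summing over $w$, $\hat\theta(x)$ differs by $O_p(n^{-1})$ from the sample mean of the variable displayed in the proposition. That variable has expectation $\theta(x)$, and the central limit theorem gives the result.
\end{proof}

\end{document}
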